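# The Exact Approximation Error of Narrow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks on $\mathbb R^n$ with at most $n$ units per layer are not universal approximators, whatever their depth. We determine how far they stay from a given continuous function $f$ on a compact set $K$. Let $\gamma(f)$ be the infimum of the gaps $\delta$ for which the direction $(x-y)/|x-y|$, restricted to the pairs with $f(x)-f(y)\ge\delta$, is homotopic to a constant. The best uniform error is always at least $\gamma(f)/2$. It equals $\gamma(f)/2$ when $K$ has Hausdorff dimension less than $\lfloor 2n/3\rfloor-1$, and this range is optimal whenever $3$ divides $n$. A second exact formula, in terms of nested balls, covers all dimensions less than $n-1$. The results extend to other widths and activations.

## 1 Introduction

Deep ReLU networks of width $n+1$ approximate every continuous real function on a compact subset of $\mathbb R^n$, and those of width $n$ do not [1]. This leaves a basic question. Which functions does width $n$ approximate, and how large is the error for the others?

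Earlier work falls into three groups. The first studies the least width that suffices for all targets at once [1–4]. The second finds obstructions at width $n$: level sets and decision regions are unbounded [5, 6], decision regions are connected under additional assumptions [7], and linked curves cannot be classified [8, 9]. These are necessary conditions only. The third group approximates diffeomorphisms of $\mathbb R^n$ by leaky ReLU networks of width $n$ [3, 10]. It does not say which functions are close to a coordinate of a diffeomorphism, and its construction for ReLU has width $n+1$.

We identify a single obstruction and prove that it is complete for data of dimension up to about $2n/3$. In that range,
$$\inf_{g\text{ of width }n}\ \max_{x\in K}|f(x)-g(x)|=\tfrac12\,\gamma(f).$$
The right side does not mention networks or diffeomorphisms. To our knowledge, no such formula was known, even for deciding whether the error is zero.

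The lower bound holds on every compact set (Section 2). For the upper bound, we first show that ReLU needs no extra unit to approximate diffeomorphisms on sets of dimension less than $n-1$ (Section 3). This reduces the problem to finding nested balls (Section 4). We then construct the balls from a homotopy (Section 5). Other widths and activations are treated last (Section 6).

## 2 Preliminaries

### 2.1 Narrow networks and the direction map

**Note 1.** A $\sigma$-network of width $w$ alternates affine maps with the coordinatewise activation $\sigma$. It begins and ends with an affine map and has at most $w$ units in each hidden layer. Its depth is arbitrary. The default activation is the ReLU $s_+=\max(s,0)$.

**Note 2.** Throughout, $n\ge2$, the set $K\subset\mathbb R^n$ is compact and nonempty, and $f:K\to\mathbb R$ is continuous. We write $\|\cdot\|$ for the uniform norm on $K$ and $\mathcal H^s$ for Hausdorff measure.

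**Note 3.** A diffeomorphism $\varphi$ is a smooth diffeomorphism of $\mathbb R^n$ onto itself, and $\varphi_1$ is its first coordinate. A ball is a smoothly embedded closed $n$-ball. A map with empty domain counts as null-homotopic.

**Notation.** Let $E_\sigma(f)$ be the infimum of $\|f-g\|$ over $\sigma$-networks $g$ of width $n$, and let $E=E_{\rm ReLU}$. Put
$$\Gamma(x,y)=\frac{x-y}{|x-y|}\in S^{n-1},\qquad U_\delta=\{(x,y)\in K\times K: f(x)-f(y)\ge\delta\},$$
$$\gamma(f)=\inf\{\delta>0:\ \Gamma|_{U_\delta}\text{ is null-homotopic}\}.$$
The sets $U_\delta$ shrink as $\delta$ grows, so $\Gamma|_{U_\delta}$ is null-homotopic for every $\delta>\gamma(f)$.

### 2.2 A lower bound on the error

The following observation is standard [3, 5].

**Lemma 1.** *If $\sigma$ is continuous and nondecreasing, every $\sigma$-network $\mathbb R^n\to\mathbb R^n$ of width $n$ is a uniform limit on $K$ of diffeomorphisms. Hence every scalar network of width $n$ is a uniform limit of their first coordinates.*

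*Proof.* Pad every layer to $n$ units and perturb the weight matrices to invertible ones. Mollify $\sigma$ and add a small positive multiple of the identity. Each layer is then a diffeomorphism. ∎

**Theorem 1.** *For every compact $K$ and every continuous nondecreasing $\sigma$, we have $E_\sigma(f)\ge\gamma(f)/2$.*

*Proof.* Let $\varepsilon>E_\sigma(f)$. By Lemma 1, some diffeomorphism satisfies $\|f-\varphi_1\|<\varepsilon$. On $U_{2\varepsilon}$ we have $\varphi_1(x)>\varphi_1(y)$. So $\Gamma(\varphi(x),\varphi(y))$ lies in an open hemisphere and is null-homotopic.

The diffeomorphisms $x\mapsto(\varphi(\theta x)-\varphi(0))/\theta$, for $0<\theta\le1$, join $\varphi-\varphi(0)$ to the linear map $M=D\varphi(0)$. Thus $\Gamma(Mx,My)$ is null-homotopic on $U_{2\varepsilon}$. This map is $\Gamma$ followed by a homeomorphism of the sphere, so $\gamma(f)\le2\varepsilon$. ∎

**Remark 1.** Suppose that $f$ is at least $f(y)+\delta$ on a sphere in $K$ around $y\in K$, or that its values on two cycles with nonzero linking number are separated by $\delta$. Then $\Gamma$ has nonzero degree on a cycle in $U_\delta$. So Theorem 1 covers both enclosed extrema and linking numbers.

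**Remark 2.** It also detects saddles. Let $f(u,v)=|u|^2-|v|^2$ on $\mathbb R^a\times\mathbb R^b$, with $a,b\ge1$. Suppose that $K$ contains the unit discs $K_+\subset\mathbb R^a\times0$ and $K_-\subset0\times\mathbb R^b$. Then $\partial(K_+\times K_-)\subset U_1$, and $\Gamma$ maps this set homeomorphically onto $S^{n-1}$. Hence $E_\sigma(f)\ge1/2$, although all components of all level sets of $f$ are unbounded. A related planar obstruction occurs in graph drawing [11].

## 3 Approximation of diffeomorphisms by ReLU networks

Hwang [3] approximates diffeomorphisms by ReLU networks of width $n+1$. We show that width $n$ suffices when $\mathcal H^{n-1}(K)=0$.

**Notation.** Let $\mathcal N(K)$ be the closure in $C(K,\mathbb R^n)$ of the ReLU networks of width $n$. In this section $m=n-1$, and points are written $x=(y,t)\in\mathbb R^m\times\mathbb R$.

### 3.1 Moving points onto a convex surface

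A *clamp* is a map $x\mapsto x+\ell(x)_+v$, where $\ell$ is affine and $\nabla\ell\cdot v=-1$. It fixes a half-space and projects everything else onto its boundary. To realize a clamp, we use the fact that active ReLUs carry an affine copy of a region to the next layer; see [1] and [12, Lemma 1].

**Lemma 2.** *Affine maps and clamps belong to $\mathcal N(K)$. If $T\in\mathcal N(K)$ and $T'\in\mathcal N(T(K))$, then $T'\circ T\in\mathcal N(K)$.*

*Proof.* For a clamp, take affine coordinates with $z_n=-\ell$, and with $z_1,\dots,z_{n-1}$ constant along $v$ and positive on $K$. On $K$, the clamp is the coordinatewise ReLU in these coordinates.

For the composition, first approximate $T'$ on $T(K)$ by a network. That network is Lipschitz, so it remains to approximate $T$ closely enough. ∎

**Lemma 3.** *Let $G:\mathbb R^m\to\mathbb R$ be smooth with Hessian at most $-\kappa I$, where $\kappa>0$, and put $F(y,t)=t-G(y)$. Let $V$ be a smooth vector field on an open set $\Omega$, with $\nabla F\cdot V=-1$. Suppose that for each $x\in K$ with $F(x)\ge0$, the trajectory from $x$ exists in $\Omega$ up to time $F(x)$. Let $T(x)$ be its endpoint, and put $T(x)=x$ if $F(x)<0$. Then $T\in\mathcal N(K)$.*

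*Proof.* The trajectories form a compact set. Replace $V$ by $\psi V+(1-\psi)(0,-1)$, where $\psi$ is a cutoff equal to $1$ near that set and compactly supported in $\Omega$. Now $V$ is globally defined, bounded and Lipschitz, and still $\nabla F\cdot V=-1$.

Choose $b>0$ with $F\le b$ on $K$. Let $D$ be a round ball containing all points within $2b\sup|V|+1$ of $K$. Take a small $h$ with $b/h$ an integer. Implied constants below do not depend on $h$.

We perform one stage for each $c=b-h,b-2h,\dots,0$. Choose a finite $h$-dense subset of $D\cap\{F=c\}$. For each of its points $z$ in turn, apply the clamp with
$$\ell_z(x)=\nabla F(z)\cdot(x-z),\qquad v=V(z).$$
Regard this clamp as motion with velocity $V(z)$ for time $\ell_z(x)_+$. Writing $z=(y_z,t_z)$, Taylor's formula on $D$ gives
$$\tfrac\kappa2|y-y_z|^2\le F(x)-c-\ell_z(x)\le O(|y-y_z|^2).\tag{1}$$

We show by induction that every image point has $F\le c+2h$ at the start of stage $c$. Suppose such a point is moved by the clamp at $z$. Then (1) gives $0<\ell_z(x)\le2h$ and $|x-z|=O(\sqrt h)$. During the move, the velocity therefore differs from $V$ by $O(\sqrt h)$. So $F$ decreases at rate $1+O(\sqrt h)\ge1/2$, and by (1) it remains at least $c$.

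Consequently a point travels for time at most $4h$ in one stage, and at most $2b$ in total. In particular it stays within $2b\sup|V|$ of $K$.

A point with $F\le c$ is fixed by the stage. Any other point starts within $2h$ of its vertical projection to $\{F=c\}$. It therefore stays within $O(h)$ of some chosen $z$ throughout the stage. Just after the clamp at this $z$, (1) gives $F\le c+O(h^2)\le c+h$. Since $F$ never increases, the induction continues.

Points with $F(x)\le0$ never move. Every other point ends with $F\in[0,h]$, so its total travel time is $F(x)+O(\sqrt h)$. By Gronwall's inequality it ends within $O(\sqrt h)$ of $T(x)$. ∎

### 3.2 Changing one coordinate

The next construction compresses $K$ into a thin shell along a convex surface and then expands it again. The old height of a point is recorded by its position inside the shell. We move the surface one patch at a time, after pushing the recorded points off that patch. These pushes away from empty centers resemble the deformation of Federer and Fleming [13].

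**Lemma 4.** *Suppose that the projection of $K$ to $\mathbb R^m$ is nowhere dense. Then $(y,t)\mapsto(y,\lambda(t))$ belongs to $\mathcal N(K)$ for every continuous strictly increasing $\lambda$.*

*Proof.* **Normalization.** By affine changes, assume that $0<t<1$ on $K$, that $\lambda(0)=0$, and that $\lambda(1)=1$. Every cubical lattice, however fine, has a translate missing the projection of $K$. After rescaling $y$, we may thus assume that the projection lies in $Q\setminus\mathbb Z^m$, where $Q$ is a cube with integer vertices.

It suffices to find, for every small $\eta>0$, a map $(y,t)\mapsto(y',t')$ in $\mathcal N(K)$ such that
$$|y'-y|_\infty\le1,\qquad |t'-\lambda(t^*)|\le2\eta\quad\text{for some }t^*\in[0,1]\text{ with }|t^*-t|\le2\eta.\tag{2}$$
We assume that $t\le1-\eta$ on $K$.

**The surfaces.** Choose an even $q$ with $m2^{-q}<1/2$, and put $\rho_p(y)=\sum_j(y_j-p_j)^q$. Let $p^1,\dots,p^J$ be the lattice points of $Q$. The sets $\{\rho_{p^i}<1/2\}$ cover $Q$. Choose smooth functions $\chi_i\ge0$ supported in these sets, with sum $1$ on $Q$. Extend $p^i$ and $\chi_i$ periodically in $i$.

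Choose $\kappa>0$ with $\kappa|y|^2\le\eta$ on $Q$. For an integer $\nu\ge2/\eta$, put $N=\nu J$. For $0\le i\le N$, define
$$e_i=\frac1\nu\Big(\lfloor i/J\rfloor+\sum_{j=1}^{i\bmod J}\chi_j\Big),\qquad g_i=1-e_i-\kappa|y|^2,\qquad \tilde g_i=e_i-\kappa|y|^2.$$
On $Q$ we have $e_i-e_{i-1}=\chi_i/\nu$ and $|e_i-i/N|\le1/\nu$. Also $g_N=\tilde g_0=-\kappa|y|^2$. Take $\nu$ so large that all $g_i$ and $\tilde g_i$ have Hessian at most $-\frac32\kappa I$.

For $0\le a<a'\le1$, a *profile* for $(p^i,a,a')$ is a function $\beta=b\circ\rho_{p^i}$. Here $b$ is smooth, nondecreasing and eventually constant, with $b'>0$ on $[0,1]$ and
$$b(0)=a,\qquad b(1/2)=a',\qquad b(1)=2.$$
Thus $\beta>a$ away from $p^i$, and
$$\beta(y)>a'\ \Longrightarrow\ \chi_i(y)=0.\tag{3}$$

Put $a_i=\lambda(1-i/N)$. For $1\le i\le N$, choose a profile $\beta_i$ for $(p^i,a_i,a_{i-1})$ and a profile $\tilde\beta_i$ for $(p^i,(i-1)/N,i/N)$. Finally, choose $0<\tau\le\eta$ so small that $g+\tau\beta$ has Hessian at most $-\kappa I$ for each of these finitely many surfaces $g$ and profiles $\beta$.

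**Two operations.** The *level* of $(y,t)$ relative to $g$ is $s=(t-g(y))/\tau$. Let $\beta$ be a profile centered at $p$.

The *press* for $(g,\beta)$ replaces $t$ by $\min(t,g(y)+\tau\beta(y))$. It belongs to $\mathcal N$ by Lemma 3 with $V=(0,-1)$.

The *push* for $(g,\beta)$ is applied on compact subsets of $(Q\setminus\mathbb Z^m)\times\mathbb R$ on which $s\le1$. It fixes points with $s\le\beta(y)$. For any other point, it moves $y$ along the ray away from $p$, keeping $s$ fixed, until $\beta(y)=s$. It belongs to $\mathcal N$ by Lemma 3 with
$$G=g+\tau\beta,\quad \Omega=\{0<\rho_p<1\},\quad V=(W,\nabla g\cdot W),\quad W=\frac{y-p}{\tau q\,\rho_p\,b'(\rho_p)}.$$

During a push, every $y_j-p_j$ keeps its sign and has absolute value less than $1$. So $y$ stays in the same open face of the integer grid. This keeps $y$ in $Q\setminus\mathbb Z^m$ and proves the first part of (2), however many operations are used.

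**Compression.** For $i=1,\dots,N$, apply the push for $(g_{i-1},\beta_i)$ and then the press for $(g_i,\beta_i)$. Follow a point $(y,t)\in K$. Let $y^{(i)}$ be its horizontal position after step $i$, and let $s_i$ be its level relative to $g_i$. Then $s_0\le0$, and
$$s_{i-1}\le\beta_i(y^{(i)}),\qquad s_i=\min\Big(s_{i-1}+\frac{\chi_i(y^{(i)})}{\nu\tau},\ \beta_i(y^{(i)})\Big).$$
Together with (3), this gives three facts.

- If $s_{i-1}>a_{i-1}$, then $s_i=s_{i-1}$.
- If $s_{i-1}\le a_{i-1}$, then $s_i\le a_{i-1}$.
- If the point moves in step $i$, then $s_i=\beta_i(y^{(i)})>a_i$.

In particular all levels are at most $1$, so each push is allowed.

Some $i$ has $s_i>a_i$. Otherwise the point never moves, and $s_N=(t+\kappa|y|^2)/\tau>0=a_N$, a contradiction. Take the first such $i$. The point has not moved before step $i$, so $t\le g_{i-1}(y)+\tau$. Also $t>g_i(y)$, since otherwise step $i$ would fix it and give $s_i\le0$.

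By the first two facts, $s_N=s_i\in(a_i,a_{i-1}]$. Hence $s_N=\lambda(t^*)$ with $1-i/N<t^*\le1-(i-1)/N$. The bounds on $t$ now give
$$|t^*-t|\le 1/N+1/\nu+\eta\le2\eta.$$

**Expansion.** For $i=1,\dots,N$, apply the push for $(\tilde g_{i-1},\tilde\beta_i)$. Passing from $\tilde g_{i-1}$ to $\tilde g_i$ lowers a level by $\chi_i/(\nu\tau)$, so levels never increase. Our point starts with level $s=s_N$. Choose $j$ with $(j-1)/N<s\le j/N$.

For $i<j$, the push leaves the point where $\tilde\beta_i\ge s>i/N$. There $\chi_i=0$ by (3), so its level remains $s$. After push $j$, the point is $(y',t')$ with $t'=\tilde g_{j-1}(y')+\tau s$. For $i>j$, its level is at most $j/N\le\tilde\beta_i$, so it never moves again. Therefore
$$|t'-s|\le1/\nu+1/N+\eta\le2\eta,$$
which completes (2). ∎

**Theorem 2.** *If $\mathcal H^{n-1}(K)=0$, then $\mathcal N(K)$ is the closure of the restrictions of diffeomorphisms to $K$.*

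*Proof.* One inclusion is Lemma 1. For the other, consider a *ridge map*
$$R(x)=x+v\tanh(a\cdot x+b),\qquad |a\cdot v|<1.$$
Suppose that $a\cdot v\ne0$. Take $t=a\cdot x+b$, and take coordinates $y$ that are constant along $v$. Then $R(y,t)=(y,t+(a\cdot v)\tanh t)$. The projection of $K$ is compact and has measure zero, so Lemma 4 gives $R\in\mathcal N(K)$. The case $a\cdot v=0$ follows by a limit.

Ridge maps are Lipschitz and preserve $\mathcal H^{n-1}$-null sets. By Lemma 2, all their finite compositions belong to $\mathcal N(K)$.

We finish by splitting a flow, as in [10]. After an affine normalization, a diffeomorphism has $\varphi(0)=0$ and $D\varphi(0)=I$. The isotopy $\varphi(\theta x)/\theta$ and a cutoff show that $\varphi|_K$ is the time-one map of a smooth compactly supported time-dependent vector field.

By [14], this field can be approximated uniformly on a large ball by fields that are piecewise constant in time, each piece having the form $Y(x)=\sum_lv_l\tanh(a_l\cdot x+b_l)$. Their flows converge on $K$ by Gronwall's inequality. For small $h$, the ridge maps with vectors $hv_l$ compose to $x+hY(x)+O(h^2)$. Iterates of this composition therefore converge to the flow of $Y$. ∎

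## 4 Function approximation by nested balls

We now turn Theorem 2 into a formula for the error.

**Notation.** A *chain* consists of compact sets $A_1\subset\dots\subset A_r$ and $B_1\supset\dots\supset B_r$ with $A_i\cap B_i=\emptyset$. It is *separated by nested balls* if there are balls $D_i$ with
$$A_i\subset\operatorname{int}D_i,\qquad D_i\cap B_i=\emptyset,\qquad D_i\subset\operatorname{int}D_{i+1}\ \ (i<r).$$
Let $\omega(f)$ be the infimum of the $\delta>0$ such that, for all $c_1<\dots<c_r$, the chain
$$A_i=\{f\le c_i\},\qquad B_i=\{f\ge c_i+\delta\}\tag{4}$$
is separated by nested balls.

We use two forms of the disc theorem [15]. Every smooth embedding of the round closed $n$-ball in $\mathbb R^n$ extends to a diffeomorphism. Given two balls in a connected open set, some diffeomorphism compactly supported in that set carries one onto the other.

**Lemma 5.** *Let $\mathcal H^{n-1}(K)=0$, and let a chain in $K$ be separated by nested balls. Then there are a diffeomorphism $\varphi$ and numbers $t_1<\dots<t_r$ with $\varphi_1<t_i$ on $A_i$ and $\varphi_1>t_i$ on $B_i$.*

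*Proof.* Applying the disc theorem from the outermost ball inward, we may assume that the balls are round and concentric. After a small shift, their center is not in $K$; take it as the origin. The radial projection of $K$ to $S^{n-1}$ has measure zero, so some closed ray from the origin misses $K$.

The logarithm of the radius and the stereographic projection of the direction give a diffeomorphism $\psi$ from the complement of this ray onto $\mathbb R^n$. Restrict $\psi^{-1}$ to a round ball containing $\psi(K)$, extend it by the disc theorem, and invert. The result has first coordinate $\log|x|$ on $K$. Let $t_i$ be the logarithm of the radius of $D_i$. ∎

**Theorem 3.** *If $\mathcal H^{n-1}(K)=0$, then $E(f)=\omega(f)/2$.*

*Proof.* Let $\varepsilon>E(f)$, and take a diffeomorphism with $\|f-\varphi_1\|<\varepsilon$. For the chain (4) with $\delta=2\varepsilon$, the hyperplane $x_1=c_i+\varepsilon$ strictly separates $\varphi(A_i)$ from $\varphi(B_i)$. For large $R$, so does the sphere with center $(-R,0,\dots,0)$ and radius $R+c_i+\varepsilon$. Pulling back the balls bounded by these spheres gives $\omega(f)\le2\varepsilon$.

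Conversely, let $\delta>\omega(f)$ and $\eta>0$. Take $c_i=c_0+i\eta$ with $c_0<\min f$ and $c_r\ge\max f$. Apply Lemma 5 to (4), and choose $t_0$ below both $t_1$ and $\min_K\varphi_1$. Let $\lambda$ be an increasing diffeomorphism of $\mathbb R$ with $\lambda(t_i)=c_i+\delta/2$ for $0\le i\le r$.

Each $x\in K$ has $t_{i-1}\le\varphi_1(x)\le t_i$ for some $i$. Then $c_{i-1}<f(x)<c_i+\delta$, and so
$$|f(x)-\lambda(\varphi_1(x))|\le\delta/2+\eta.$$
The function $\lambda\circ\varphi_1$ is again the first coordinate of a diffeomorphism. Theorem 2 gives $E(f)\le\delta/2+\eta$. ∎

**Remark.** Olah [8] asked whether three units per layer can classify every unlink. Taking $f$ constant on each component shows that three ReLUs can do so for every smooth unlink in $\mathbb R^3$.

## 5 The exact approximation error

It remains to construct nested balls from a null-homotopy of $\Gamma$. The use of $\Gamma$ as a complete invariant in a two-thirds range goes back to the embedding theorems of Haefliger [16] and Weber [17]. We do not use those theorems, since our construction must respect all levels of $f$ at once.

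### 5.1 Contracting a chain

A map is *$c$-connected* if it is bijective on $\pi_j$ for $j<c$ and surjective on $\pi_c$. We use three standard facts [18].

- **Blakers–Massey.** If $X_1,X_2$ are open and both inclusions $X_1\cap X_2\to X_j$ are $c$-connected, then the map from $X_1\cap X_2$ to the homotopy pullback of $X_1\to X_1\cup X_2\leftarrow X_2$ is $(2c-1)$-connected.
- **Comparison.** A map of pullback diagrams that is $c$-connected on the two outer spaces and $(c+1)$-connected on the middle space is $c$-connected on homotopy pullbacks.
- **Lifting.** Let $e:X\to M$ be $c$-connected and let $(Y,T)$ be a CW pair with $\dim Y\le c$. If $H:Y\to M$ and $h:T\to X$ satisfy $H|_T=e\circ h$, then $h$ extends over $Y$ with $e\circ h$ homotopic to $H$ relative to $T$.

The next lemma is a form of Spanier–Whitehead duality [19].

**Lemma 6.** *Let $B\subset\mathbb R^n$ be a compact polyhedron of dimension at most $k\le n-3$. Then the map*
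$$\Gamma_B:\mathbb R^n\setminus B\to C(B,S^{n-1}),\qquad y\mapsto\Gamma(\cdot,y),$$
*is $(2n-2k-3)$-connected.*

*Proof.* If $B$ is empty or a simplex, $\Gamma_B$ is a homotopy equivalence. We induct on $k$ and then on the number of simplices. Write $B=B'\cup\Delta$, where $\Delta$ is a maximal simplex and $B'\cap\Delta=\partial\Delta$.

The complements of $B'$ and $\Delta$ have intersection $\mathbb R^n\setminus B$ and union $\mathbb R^n\setminus\partial\Delta$. By general position, the inclusion of the intersection in each of them is $(n-k-1)$-connected. So $\mathbb R^n\setminus B$ maps to the homotopy pullback by a $(2n-2k-3)$-connected map.

Restriction to a subcomplex is a fibration of mapping spaces. Thus $C(B,S^{n-1})$ is the homotopy pullback of the corresponding mapping spaces. By induction, $\Gamma_{B'}$ and $\Gamma_\Delta$ are $(2n-2k-3)$-connected, and $\Gamma_{\partial\Delta}$ is $(2n-2k-1)$-connected. Comparison finishes the proof. ∎

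**Lemma 7.** *Let $3k+6\le2n$. Consider a chain of polyhedra of dimension at most $k$ such that $\Gamma$ is null-homotopic on $\bigcup_iB_i\times A_i$. Then there is a homotopy $h:A_r\times[0,1]\to\mathbb R^n$ from the inclusion to a constant $z\notin B_1$, with $h(A_i\times[0,1])\cap B_i=\emptyset$ for all $i$.*

*Proof.* Write $I=[0,1]$, $A_0=\emptyset$, and $P_i=\bigcup_{j\ge i}B_j\times A_j$. Choose $z$ outside the convex hull of $B_1$. The map $(x,y)\mapsto\Gamma(x,z)$ takes values in an open hemisphere. Hence there is a homotopy $H:P_1\times I\to S^{n-1}$ from $\Gamma(x,y)$ to $\Gamma(x,z)$. Set $h(y,0)=y$ and $h(y,1)=z$.

At step $i$, we assume that $h$ is defined on $A_{i-1}\times I$. We also assume that $H$ is a homotopy on $P_i\times I$, with the same ends as above, satisfying
$$H(x,y,\theta)=\Gamma(x,h(y,\theta))\tag{5}$$
on $B_i\times A_{i-1}\times I$.

View $H$ as a map $A_i\times I\to C(B_i,S^{n-1})$. It equals $\Gamma_{B_i}\circ h$ on $T=(A_i\times\{0,1\})\cup(A_{i-1}\times I)$. We have $k+1\le2n-2k-3$. By Lemma 6 and lifting, $h$ extends to a map $A_i\times I\to\mathbb R^n\setminus B_i$, with $H$ homotopic to $\Gamma_{B_i}\circ h$ relative to $T$.

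By the homotopy extension property, this deformation of $H$ extends from $B_i\times A_i\times I$ to $P_i\times I$, keeping the two ends fixed. After the deformation, (5) holds on $B_i\times A_i\times I$, and hence on $B_{i+1}\times A_i\times I$. ∎

### 5.2 Constructing the balls

The *singular set* of a piecewise linear (PL) map is the closure of the set of points that share their image with another point. We use the following facts about compact polyhedra [20, 21].

- A map of a $j$-dimensional polyhedron into $\mathbb R^n$, with $j<n$, can be approximated by PL maps whose singular sets have dimension at most $2j-n$. It can be kept unchanged on a subpolyhedron where it is a PL embedding.
- A cone collapses onto each of its subcones.
- If $X$ collapses onto $Y$, and $Y$ contains the singular set of a PL map $h$ on $X$, then $h(X)$ collapses onto $h(Y)$.
- A polyhedron that collapses to a point has a triangulation that collapses simplicially to a vertex.

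The coning argument below adapts a device of Penrose, Whitehead and Zeeman [22] to a whole chain.

**Lemma 8.** *Under the hypotheses of Lemma 7, the chain is separated by nested balls.*

*Proof.* **Nested collapsible sets.** Let $C$ be the abstract cone on $A_r$, and let $C_i$ be the subcone on $A_i$. Lemma 7 gives a map $h:C\to\mathbb R^n$ that is the inclusion on $A_r$ and satisfies $h(C_i)\cap B_i=\emptyset$. Keeping these properties, make $h$ PL with a singular set of dimension at most $2k+2-n$.

Let $\Sigma$ consist of the apex and all rays of $C$ through the other singular points. It is a subcone of dimension at most $\max(0,2k+3-n)$. Put $\Sigma_i=\Sigma\cap C_i$. Then $h(C_i)$ collapses onto $h(\Sigma_i)$.

A simplex of $h(\Sigma)$ and a simplex of $h(C)\cup B_1$ together span an affine subspace of dimension at most
$$\max(0,2k+3-n)+(k+1)+1\le n-1,$$
because $3k+6\le2n$. Choose a point $p$ outside these finitely many subspaces. Then, for each $u\in h(\Sigma)$, the segment from $p$ to $u$ meets $h(C)\cup B_1$ only at $u$.

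Let $Y_i$ be the cone from $p$ on $h(\Sigma_i)$, and put $Z_i=h(C_i)\cup Y_i$. We have $Y_i\cap h(C_i)=h(\Sigma_i)$. So $Z_i$ collapses onto $Y_i$, and then to $p$. Moreover,
$$A_i\subset Z_i,\qquad Z_i\cap B_i=\emptyset,\qquad Z_1\subset\dots\subset Z_r.$$

**Thickening.** We claim that a collapsible polyhedron in an open set $O$ lies in the interior of a ball contained in $O$. Start with a small ball around the final vertex, and undo the simplicial collapses one at a time.

Suppose that $Z\subset\operatorname{int}D$ and $D\subset O$. Undoing a collapse adds a simplex $\Delta=v*F$ with $\Delta\cap Z=v*\partial F$. Let $\mu$ be the smallest barycentric coordinate on $\Delta$ belonging to a vertex of $F$. Then $\Delta\cap Z=\{\mu=0\}$, so $\{\mu<\eta\}\subset\operatorname{int}D$ for some $\eta>0$.

Take the constant vector field pointing from the barycenter of $F$ to $v$. Multiply it by a nonnegative cutoff that is compactly supported in $O\setminus Z$ and equals $1$ on $\{\mu\ge\eta\}$. Its flow fixes $Z$ and carries $\Delta$ into $\{\mu<\eta\}$ in finite time. The preimage of $D$ is a ball in $O$ whose interior contains $Z\cup\Delta$. This proves the claim.

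Now choose $D_r$ around $Z_r$ in $\mathbb R^n\setminus B_r$. For $i=r-1,\dots,1$, choose $D_i$ around $Z_i$ in $(\operatorname{int}D_{i+1})\setminus B_i$. ∎

**Theorem 4.** *Let $n\ge3$ and $\mathcal H^{\lfloor2n/3\rfloor-1}(K)=0$. Then, for every continuous $f:K\to\mathbb R$,*
$$E(f)=\tfrac12\,\gamma(f).$$
*In particular, $f$ is a uniform limit of ReLU networks of width $n$ if and only if $\Gamma|_{U_\delta}$ is null-homotopic for every $\delta>0$.*

*Proof.* Put $k=\lfloor2n/3\rfloor-2$, so that $3k+6\le2n$ and $\mathcal H^{k+1}(K)=0$. By Theorems 1 and 3, it suffices to prove $\omega(f)\le\gamma(f)$.

Let $\delta>\gamma(f)$ and take a chain (4). The compact set $\bigcup_iB_i\times A_i$ lies in $U_\delta$, so $\Gamma$ is null-homotopic on it. Since the sphere is an absolute neighborhood retract, $\Gamma$ is null-homotopic on a neighborhood $\mathcal O$ of this set in $\{x\ne y\}$.

Take a cubical grid of small mesh $\varepsilon$. Each projection of $K$ onto $k+1$ coordinates has measure zero. After translating the grid, no point of $K$ has $k+1$ coordinates that are midpoints between consecutive grid values. By compactness, this remains true with small intervals around the midpoints in place of the midpoints.

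Let $\rho$ round each coordinate to the nearest grid value outside those intervals, and interpolate linearly inside them. Then $\rho(K)$ lies in the $k$-skeleton of the grid. Also, $\rho$ is a uniform limit on $K$ of diffeomorphisms, because it is continuous and nondecreasing in each coordinate.

Let $A_i'$ and $B_i'$ be the unions of the closed $k$-faces meeting $\rho(A_i)$ and $\rho(B_i)$, respectively. They lie within $2\varepsilon\sqrt n$ of $A_i$ and $B_i$. For small $\varepsilon$, they form a chain with $\bigcup_iB_i'\times A_i'\subset\mathcal O$. Lemma 8 separates this chain by nested balls. Their preimages under a diffeomorphism close enough to $\rho$ on $K$ separate the original chain. ∎

**Remark 1.** The formula cannot be obtained by classifying one threshold at a time. Take the saddle of Section 2.2 on $K=K_+\cup K_-$, with $a=b\ge6$, so that Theorem 4 applies. For $\delta>1$, the map $\Gamma|_{U_\delta}$ misses all directions $(0,v)$. Hence $\gamma(f)=1$ and $E(f)=1/2$ exactly.

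Yet every single pair $A=\{f\le c\}$, $B=\{f\ge c+\delta\}$ can be classified at width $n$. If $c<0<c+\delta$, then $\Gamma$ on $B\times A$ again misses a direction. Otherwise, one of the two sets is star-shaped, and the other is empty or has dimension less than $n-1$. In each case $\Gamma$ is null-homotopic on $B\times A$. Theorem 4 then applies to the class label on $A\cup B$.

**Remark 2.** Suppose that $K$ in Theorem 4 is a polyhedron, $f$ is PL, and all data, including $\delta$, are rational. Then $U_\delta$ is a polyhedron of dimension at most $2n-4$. In this range, null-homotopy of maps to $S^{n-1}$ is decidable [23].

### 5.3 Optimality of the dimension bound

**Theorem 5.** *Let $n=3l$. There are a compact smooth submanifold $K\subset\mathbb R^n$ of dimension $2n/3-1$ and a continuous $f$ with $\gamma(f)=0$, such that $E_\sigma(f)\ge1/2$ for every continuous nondecreasing $\sigma$.*

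*Proof.* Use coordinates $u_1,u_2,u_3\in\mathbb R^l$, with indices modulo $3$. Let $K$ be the union of the Borromean spheres
$$S_i=\{u_i=0,\ |u_{i+1}|^2/4+|u_{i+2}|^2=1\},$$
and put $f=i$ on $S_i$, for $i=1,2,3$.

The flat disc bounded by $S_i$ misses $S_{i+1}$. So $\Gamma$ on $S_{i+1}\times S_i$ is homotopic to a map that factors through $S_{i+1}$. This map is null-homotopic, since $2l-1<n-1$. The same holds with the factors exchanged, and thus $\gamma(f)=0$.

Suppose that $E_\sigma(f)<1/2$. By Lemma 1, some diffeomorphism has $\varphi_1<3/2$ on $S_1$ and $\varphi_1>3/2$ on $S_2\cup S_3$. Then $S_1$ contracts in the complement of $S_2\cup S_3$. But it represents a nonzero Whitehead product there [24], which for $l=1$ is the classical nontrivial commutator. ∎

## 6 Generalizations to other widths and activations

**Corollary 1.** *Let $K\subset\mathbb R^d$ for any $d$. Let $w\ge3$ and $\mathcal H^{\lfloor2w/3\rfloor-1}(K)=0$. For a linear map $L:\mathbb R^d\to\mathbb R^w$, let $\gamma(f,L)$ be the infimum of the $\delta>0$ for which $\Gamma(Lx,Ly)$ is defined and null-homotopic on $U_\delta$. Then the best uniform error of ReLU networks of width $w$ is*
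$$\tfrac12\inf_L\gamma(f,L).$$

*Proof.* These networks are the compositions $g\circ L$, where $g$ is a network of width $w$ on $\mathbb R^w$. The proof of Theorem 1, applied to the pairs $(Lx,Ly)$, gives the lower bound.

For $\delta>\gamma(f,L)$, the images under $L$ of the sets (4) form a chain in the null set $L(K)$. If $(p,q)\in L(B_i)\times L(A_i)$, then $(p,q)=(Lx,Ly)$ for some $(x,y)\in U_\delta$. When $L$ is injective on $K$, the null-homotopy transfers to these pairs. The proof of Theorem 4 then separates the chain by nested balls, and the last part of the proof of Theorem 3 gives error at most $\delta/2+\eta$.

For general $L$, the null-homotopy in the definition of $\gamma(f,L)$ is understood on the set of image pairs, that is,
$$\gamma(f,L)=\inf\{\delta>0:\ \Gamma\text{ is defined and null-homotopic on }(L\times L)(U_\delta)\}.$$
This is the set on which the proof of Theorem 1 produces a null-homotopy, and it contains $\bigcup_iL(B_i)\times L(A_i)$. So both arguments apply to every $L$. ∎

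**Corollary 2.** *Let $\sigma$ be continuous and nondecreasing, and suppose that $\sigma$-networks of width one approximate the ReLU uniformly on bounded intervals. Then Theorems 3 and 4 hold for $E_\sigma$. This includes leaky ReLU, ELU and softplus.*

*Proof.* The lower bounds use only Lemma 1. For the upper bounds, replace each ReLU layer by $n$ parallel copies of a width-one approximation. For leaky ReLU with slope in $(0,1)$, use its iterates. For ELU and softplus, use $\sigma(Ms)/M$ with $M$ large. ∎

**Corollary 3.** *Let $M$ be a closed connected smooth $k$-manifold in $\mathbb R^{2k}$, with $k\ge6$. Then ReLU networks of width $2k$ are dense in $C(M)$, however $M$ is embedded.*

*Proof.* Theorem 4 applies because $k<\lfloor4k/3\rfloor-1$. Let $f$ attain its minimum at $p$ and its maximum at $q$. Let $Y\subset M\times M$ be the union of $\{p\}\times M$, $M\times\{q\}$ and the diagonal. Every $U_\delta$ lies in $W=(M\times M)\setminus Y$.

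The set $Y$ is connected, and $\pi_1(Y)\to\pi_1(M\times M)$ is onto. So $H_0$ and $H_1$ of the pair $(M\times M,Y)$ vanish with all local coefficients. By Poincaré–Lefschetz duality, $H^j(W;G)=0$ for $j\ge2k-1$ and every abelian group $G$. By obstruction theory, every map $W\to S^{2k-1}$ is null-homotopic. Hence $\gamma(f)=0$. ∎

## 7 Summary

On data of dimension less than $\lfloor2n/3\rfloor-1$, the best uniform error of ReLU networks of width $n$ is exactly $\gamma(f)/2$. When $3$ divides $n$, the formula fails at the first dimension outside this range. In all dimensions less than $n-1$, the error is exactly $\omega(f)/2$.

For full-dimensional data, such as a cube, we have proved only the lower bound. We have also not estimated the depth needed to approach the best error.

## References

1. B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
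2. S. Park, C. Yun, J. Lee, J. Shin. Minimum width for universal approximation. ICLR, 2021.
3. G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873.
4. B. Chu, B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229.
5. J. Johnson. Deep, skinny neural networks are not universal approximators. ICLR, 2019.
6. H.-P. Beise, S. Dias Da Cruz, U. Schröder. On decision regions of narrow deep neural networks. arXiv:1807.01194.
7. Q. Nguyen, M. C. Mukkamala, M. Hein. Neural networks should be wide enough to learn disconnected decision regions. ICML, 2018.
8. C. Olah. Neural networks, manifolds, and topology. Online essay, 2014.
9. J. Ren, L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856.
10. Y. Duan, L. Li, G. Ji, Y. Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. Preprint, 2022.
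11. R. Fulek. Towards the Hanani–Tutte theorem for clustered graphs. WG, 2014.
12. C. Huang. Interpretations of deep learning by forests and Haar wavelets. arXiv:1906.06706.
13. H. Federer, W. Fleming. Normal and integral currents. Ann. of Math. 72, 1960.
14. G. Cybenko. Approximation by superpositions of a sigmoidal function. Math. Control Signals Systems 2, 1989.
15. R. Palais. Extending diffeomorphisms. Proc. Amer. Math. Soc. 11, 1960.
16. A. Haefliger. Plongements différentiables dans le domaine stable. Comment. Math. Helv. 37, 1962/63.
17. C. Weber. Plongements de polyèdres dans le domaine métastable. Comment. Math. Helv. 42, 1967.
18. B. Munson, I. Volić. *Cubical Homotopy Theory*. Cambridge University Press, 2015.
19. E. Spanier. Function spaces and duality. Ann. of Math. 70, 1959.
20. C. Rourke, B. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.
21. E. C. Zeeman. *Seminar on Combinatorial Topology*. IHÉS, 1963.
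22. R. Penrose, J. H. C. Whitehead, E. C. Zeeman. Imbedding of manifolds in Euclidean space. Ann. of Math. 73, 1961.
23. M. Čadek, M. Krčál, J. Matoušek, F. Sergeraert, L. Vokřínek, U. Wagner. Computing all maps into a sphere. J. ACM 61, 2014.
24. A. Haefliger. Knotted $(4k-1)$-spheres in $6k$-space. Ann. of Math. 75, 1962.
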